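# Distinguishing publication bias from small-study effects: exact limits under the Copas selection model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small studies in a meta-analysis may report larger effects because results were selected for publication, or because their true effects differ. We determine when these explanations can be told apart under the Copas selection model, and how many studies this takes, with no restriction on the true effects. Let $\rho$ be the selection correlation, $\tau^2$ the heterogeneity variance and $s$ the standard error. If $|\rho|s\le\tau$ for every study, no valid test has power above its level. Otherwise the difficulty is governed by $t=1-\tau^2/(\rho^2s^2)$. Under weak selection, apart from a sequence of critical values of $t$, the number of studies required is of order $|\rho|^{-4k}$, where $k$ is the first order at which an explicit Hankel matrix fails to be positive. We obtain the exact asymptotic power envelope in this regime. As $t\downarrow0$, we show that $k\sim c_*t^{-1/3}$ for a universal constant $c_*$, and that the logarithm of the required number of studies has exact order $t^{-1/3}\log(e/|\rho|)$. With $n$ studies, the minimax detection boundary is $t\asymp(\log n)^{-3}$. A single test, valid in finite samples under arbitrary small-study effects, attains all of these rates.

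## 1 Introduction

A meta-analysis shows small-study effects (SSE) when its estimates vary systematically with their precision. Publication bias is one cause. Another is that small studies enrol different patients or deliver different interventions, so that their true effects differ. The two causes call for different responses, but funnel plot methods such as the test of Egger et al. (1997) react to both (Sterne et al., 2011).

Selection models appear to offer a way to separate them. Duan et al. (2020) constructed a supremum score test under the model of Copas and Shi (2000), with the aim of detecting publication bias specifically. Their null hypothesis, however, requires the true effects to be independent of the standard errors. The same independence underlies the meta-study identification result of Andrews and Kasy (2019). Slow rates in parametric selection models are well studied (Rotnitzky et al., 2000; Song, 2026), but these results also keep a parametric model for the outcomes. They leave open whether Copas selection can be distinguished from genuine SSE.

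The closest work concerns $p$-hacking, where unrestricted true effects are customary (Elliott et al., 2022). Faridani (2026) gives examples of undetectable selection and a test that is consistent against every detectable alternative. He also shows that there is no local power at rate $n^{-1/2}$ when the support of the true effects contains an interval. His sufficient condition for hiding the larger of two statistics is a special case of the "if" half of Theorem 1 below, and rests on the same exchange of Gaussian components. These results do not say how many studies detection requires. Donoho (1988) and Kim and Sen (2026) study the related problem of inferring the largest Gaussian component of a distribution. The latter obtain the rate $\log\log n/\log n$ over a nonparametric class.

In this paper, we solve the testing problem for the Copas model. An elementary argument gives the threshold for detectability. The main results concern the region above it, where we find the exact power envelope under weak selection, the sample size needed near the threshold, and an adaptive test. We use the moment matrices of Lindsay (1989), and Gauss quadrature with moment comparison as in Wu and Yang (2020). The main new ingredient is a scaling limit for the Hankel matrices obtained by removing Gaussian noise from a truncated normal distribution.

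Section 2 presents the model, the test and the theorems. Section 3 gives a numerical illustration, and Section 4 a discussion. The proofs are in the appendices.

## 2 Method

### 2.1 Copas selection model

As in Duan et al. (2020), we treat the reported standard errors $s_i$ as the true ones and condition on them. The model is
$$
Y_i=\mu+\tau u_i+s_i\epsilon_i,\qquad Z_i=a(s_i)+\delta_i,\qquad a(s)=\gamma_0+\gamma_1/s. \tag{2.1}
$$
Here $u_i,\epsilon_i,\delta_i$ are jointly normal with mean zero and variance one. The only dependence is $\operatorname{corr}(\epsilon_i,\delta_i)=\rho$. A study is published when $Z_i>0$, and we observe $n$ published studies.

Let $T_a$ be a standard normal variable conditioned to exceed $-a$. Throughout, $\zeta$ denotes an independent standard normal variable. Regressing $\epsilon_i$ on $\delta_i$ shows that, for $\rho\neq0$, a published estimate with standard error $s$ satisfies
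$$
\frac{Y-\mu}{s}\overset d=\rho\,T_{a(s)}+\sqrt{1-\rho^2t(s)}\;\zeta,\qquad t(s)=1-\frac{\tau^2}{\rho^2s^2}. \tag{2.2}
$$
We call $t(s)$ the *margin*, and set it to $-\infty$ when $\rho=0$.

We assume that the $s_i$ lie in a fixed interval $[s_-,s_+]\subset(0,\infty)$ and that $(\mu,\gamma_0,\gamma_1)$ lies in a fixed bounded set. Positive constants $c,C$ may depend on these sets and on other quantities declared fixed.

### 2.2 Testing for publication bias

A test that is specific to publication bias should keep its level under
$$
H_0:\quad Y_i\sim N(\theta_i,s_i^2)\ \text{ independently, for some }(\theta_1,\dots,\theta_n)\in\mathbb R^n. \tag{2.3}
$$
Such a test also keeps its level under every mixture over $\theta$, and hence under any dependence of the true effects on the standard errors. Selection that acts only on the true effects belongs to $H_0$, because it leaves each estimate unbiased for its own target.

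Fix $0<\alpha<1$. For a given Copas alternative, let $\beta_n^*$ be the supremum of the power over all level $\alpha$ tests of $H_0$. These tests may use the parameters of the alternative.

**Theorem 1.** *The law of the published estimates under (2.1) is a mixture of the laws in $H_0$ if and only if $|\rho|s_i\le\tau$ for all $i$. In that case $\beta_n^*=\alpha$.*

Thus any test that is consistent against an alternative with $|\rho|s_+\le\tau$ has size tending to one under $H_0$. For equal standard errors, put $I^2=\tau^2/(\tau^2+s^2)$. If $I^2\ge50\%$, Copas selection is undetectable whatever its strength.

Duan et al. (2020) also raised the multivariate problem. Suppose that $Y_i\in\mathbb R^d$ has between-study covariance $\Omega$ and known within-study covariance $\Sigma_i$. Let $c_i$ be the covariance between its sampling error and $\delta_i$.

**Corollary 1.** *The published $Y_i$ is a location mixture of $N(\theta,\Sigma_i)$ laws if and only if $\Omega-c_ic_i^{\top}$ is positive semidefinite.*

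### 2.3 A moment matrix test

Let $He_j$ be the monic Hermite polynomials for the standard normal law. Define
$$
\psi_j(y,s)=(\sqrt2s)^j\,e^{-y^2/(2s^2)}He_j(\sqrt2y/s),\qquad w_j=(2s_+)^j\sqrt{j!},
$$
$$
\Psi_k(y,s)=\left(\frac{\psi_{j+l}(y,s)}{w_jw_l}\right)_{0\le j,l\le k}.
$$
If $Y\sim N(\theta,s^2)$, completing the square gives $\mathbb E\psi_j(Y,s)=2^{-1/2}\theta^je^{-\theta^2/(4s^2)}$. Hence $\mathbb E\Psi_k(Y,s)$ is positive semidefinite for every $\theta$. This suggests the following procedure.

1. For each $d\ge0$, divide $[s_-,s_+]$ into $2^d$ cells of equal length. Let $n_I$ be the number of studies with $s_i$ in cell $I$.
2. For each nonempty cell and each $k\ge1$, compute
$$
R_{k,I}=-\frac{\lambda_{\min}\{\sum_{s_i\in I}\Psi_k(Y_i,s_i)\}}{(k+1)\sqrt{n_I}}.
$$
3. Reject $H_0$ if, for some $k$, $d$ and $I$,
$$
R_{k,I}>\left[2\log\{(k+1)^22^{k+2d+2}/\alpha\}\right]^{1/2}.
$$

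**Proposition 1.** *This test has level $\alpha$ under $H_0$ for every $n$ and every design.*

The test uses none of the Copas parameters. Since $R_{k,I}\le\sqrt n$, only finitely many pairs $(k,d)$ need to be examined.

### 2.4 Asymptotic results

For a polynomial $p$ and real $t$, define
$$
L_{t,a}(p)=\mathbb E\,p(T_a+\sqrt{-t}\,\zeta)=\sum_{j\ge0}\frac{(-t/2)^j}{j!}\,\mathbb E\,p^{(2j)}(T_a),\qquad m_j=L_{t,a}(x^j).
$$
Since $He_j(x)=\mathbb E(x+\mathrm i\zeta)^j$, equation (2.2) gives
$$
\mathbb E\,He_j\{(Y-\mu)/s\}=\rho^jm_j. \tag{2.4}
$$
Under a null mixture, the left side is the $j$th moment of $(\theta-\mu)/s$. So the $m_j$ are, up to scale, the moments that the true effects would need in order to imitate selection.

Let $\Gamma_k=(m_{j+l})_{0\le j,l\le k}$ and $D_k=\det\Gamma_k$. Lemma 1 in Appendix A gives critical margins
$$
\operatorname{var}(T_a)=t_1^*(a)\ge t_2^*(a)\ge\cdots>0
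$$
such that $\Gamma_k$ is positive definite for $t<t_k^*(a)$ and has a negative eigenvalue for $t>t_k^*(a)$. Put $t_0^*=\infty$ and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2 (weak selection).** *Fix $\mu,\gamma_0,\gamma_1$ and $r\ge0$, and let $\tau=r|\rho|$, so that $t(s)=1-r^2/s^2$. Suppose that the empirical distribution of the $s_i$ converges weakly to $S$. Let $k\ge1$ be such that $t(s)<t^*_{k-1}(a(s))$ throughout $[s_-,s_+]$, while $t(s)>t_k^*(a(s))$ on a set of positive $S$-measure. With the determinants evaluated at $(t(s),a(s))$, put*
$$
\Delta(s)=\max\{0,-D_k/D_{k-1}\},\qquad J=\frac1{(2k)!}\int\Delta^2\,dS>0.
$$
*If $n\to\infty$, $\rho\to0$ and $n\rho^{4k}\to\ell\in[0,\infty]$, then*
$$
\beta_n^*\longrightarrow\Phi\big(\sqrt{\ell J}-z_\alpha\big).
$$
*If $\ell=\infty$, the power of the moment matrix test tends to one.*

The detectable correlation is therefore of order $n^{-1/(4k)}$. Even without heterogeneity it is $n^{-1/4}$, and the exponent falls in steps as heterogeneity grows. The next theorem locates the steps and also covers strong selection.

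Fix a target power $\beta\in(\alpha,1)$. For equal standard errors, let $N$ be the smallest $n$ with $\beta_n^*\ge\beta$.

**Theorem 3 (sample size near the threshold).** *There is a universal constant $c_*\in(0,\infty)$, defined in (B.5), with the following properties.*

*(a) As $k\to\infty$, $t_k^*(a)\sim(c_*/k)^3$, uniformly for bounded $a$.*

*(b) For all sufficiently small margins $t>0$ and all $0<|\rho|\le1$,*
$$
c\,t^{-1/3}\log(e/|\rho|)\le\log N\le C\,t^{-1/3}\log(e/|\rho|).
$$

*(c) If $t\downarrow0$ and $\rho\to0$, at any relative rate, then $\log N\sim4c_*t^{-1/3}\log(1/|\rho|)$.*

*Parts (b) and (c) also hold for the number of studies needed by the moment matrix test.*

With unequal standard errors, the least precise studies determine the boundary.

**Theorem 4 (minimax boundary).** *Fix $\rho_0\in(0,1]$, $c_0>0$ and $s_-<s_+$. Suppose that at least $\lfloor c_0nw\rfloor$ studies have $s_i\ge s_+-w$, for every $0<w\le s_+-s_-$. There are constants $0<K_1<K_2$ such that, as $n\to\infty$:*

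*(a) $\beta_n^*\to\alpha$ uniformly over the alternatives with $t(s_+)\le K_1(\log n)^{-3}$;*

*(b) the power of the moment matrix test tends to one uniformly over the alternatives with $|\rho|\ge\rho_0$ and $t(s_+)\ge K_2(\log n)^{-3}$.*

## 3 Numerical illustration

Take equal standard errors and $a=0$, so that half of the studies are published. The second to fourth cumulants of $T_0$ are
$$
\kappa_2=1-2/\pi,\qquad \kappa_3=\sqrt{2/\pi}\,(4/\pi-1),\qquad \kappa_4=8(\pi-3)/\pi^2.
$$
Then $D_1=\kappa_2-t$ and $D_2=2D_1^3+\kappa_4D_1-\kappa_3^2$, which give $t_1^*\approx0.363$ and $t_2^*\approx0.141$.

Let $\rho=0.5$. The published estimates are then biased by about $0.4s$. The table shows the sample size at which the limit in Theorem 2 equals 80%, for $\alpha=0.05$.

| $\tau/s$ | $I^2$ | $t$ | $k$ | $\Delta$ | $n$ |
|---|---|---|---|---|---|
| 0 | 0% | 1 | 1 | 0.637 | 490 |
| 0.30 | 8% | 0.64 | 1 | 0.277 | 2,600 |
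| 0.45 | 17% | 0.19 | 2 | 0.099 | $3.9\times10^6$ |
| $\ge0.50$ | $\ge20\%$ | $\le0$ | – | – | no $n$ suffices |

The first three rows evaluate a limit formula at a moderate value of $\rho$, so they are only indicative. The last row is exact.

## 4 Discussion

Copas selection can be distinguished from arbitrary SSE only when $|\rho|s>\tau$ for some studies, and just above this threshold the required number of studies is enormous. Below the threshold, a rejection by any test points to publication bias only if one is prepared to restrict the true effects.

The score of Duan et al. (2020) shows which restriction their test uses. Its contribution from study $i$ is
$$
\frac{\phi(a(s_i))}{\Phi(a(s_i))}\,\frac{s_i(Y_i-\mu)}{\tau^2+s_i^2}.
$$
This is the score for a meta-regression of $Y_i$ on a function of $s_i$, so a trend in the true effects can trigger it. For $\gamma_1=0$ the regressor is a multiple of $s_i$, as in Egger's test.

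Several questions remain. We have not found the leading constant in Theorem 3(b) for fixed $\rho$, nor a closed form for $c_*$. The moment matrix test attains the rates, but its critical values are conservative. The test that attains the exact envelope in Appendix E depends on the alternative. Finally, (2.3) treats the standard errors as known, and their estimation would need separate analysis.

## Appendix A: The threshold and the critical margins

**Proof of Theorem 1.** If $|\rho|s_i\le\tau$ for all $i$, take independent true effects
$$
\theta_i=\mu+\rho s_iT_{a(s_i)}+(\tau^2-\rho^2s_i^2)^{1/2}\zeta_i.
$$
Adding independent $N(0,s_i^2)$ errors reproduces the law of the published estimates. Hence $\beta_n^*=\alpha$.

Conversely, suppose that $t=t(s_i)>0$, and by symmetry that $\rho>0$. Since $T_a\ge-a$, the variable in (2.2) falls below $-y$ with probability at most $\exp\{-(1+c)y^2/2\}$, for some $c>0$ and all large $y$. A sum $\Theta+\zeta$ of independent terms does so with probability at least
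$$
P(\Theta\le M)\,\Phi(-y-M)=\exp\{-y^2/2+O(y)\},
$$
for a suitable $M$. The two laws therefore differ. ∎

**Proof of Corollary 1.** The published vector has the law of $\mu+c_iT_a+N(0,\Omega+\Sigma_i-c_ic_i^\top)$, which proves sufficiency. If $v^\top\Omega v<(v^\top c_i)^2$ for some $v$, apply Theorem 1 to $v^\top Y_i$. ∎

The following monotonicity is in the spirit of Lindsay (1989).

**Lemma 1.** *If $\Gamma_k$ is positive semidefinite at $t$, it is positive definite at every $t'<t$.*

*Proof.* For $q$ of degree at most $k$,
$$
L_{t',a}(q^2)=\mathbb E\,L_{t,a}\{q(\cdot+\sqrt{t-t'}\,\zeta)^2\}\ge0.
$$
If equality holds and $q\ne0$, all translates of $q$ lie in the kernel of the semidefinite form. Their span contains the constant $1$, which contradicts $L_{t,a}(1)=1$. ∎

Define $t_k^*(a)$ as the supremum of the $t$ for which $\Gamma_k$ is positive semidefinite. The properties stated in Section 2.4 follow, because $\Gamma_k$ is positive definite at $t=0$ and $D_1=\operatorname{var}(T_a)-t$.

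## Appendix B: Hankel matrices of large order

Here $a$ ranges over a compact set, and all limits are uniform in $a$. Let $\nu$ be the density of $T_a$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$. Step 1 follows the method of Freud (1976). The passage to a Volterra operator in Step 2 is familiar from Markov inequalities (Böttcher and Dörfler, 2009).

**Step 1: recurrence coefficients.** Let $p_j$ be the orthonormal polynomials, with signs chosen so that $\pi_j=\nu(-a)^{1/2}p_j(-a)>0$. Integration by parts gives
$$
\int F'\nu=\int xF\nu-\nu(-a)F(-a).
$$
Taking $F=p_j^2$ shows that $\langle xp_j,p_j\rangle=\pi_j^2$. The three-term recurrence is therefore
$$
xp_j=\pi_j^2p_j-b_{j+1}p_{j+1}-b_jp_{j-1},\qquad b_0=0,\quad b_j>0\ \ (j\ge1). \tag{B.1}
$$
Taking $F=p_jp_l$ with $l<j$ gives
$$
\langle p_j',p_l\rangle=-\pi_j\pi_l-b_j1\{l=j-1\}. \tag{B.2}
$$
Comparing leading coefficients gives $\langle p_j',p_{j-1}\rangle=-j/b_j$. Together with the choice $F=(x+a)p_j^2$, this yields
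$$
j-b_j^2=b_j\pi_j\pi_{j-1},\qquad \pi_j^4+a\pi_j^2+b_j^2+b_{j+1}^2=2j+1. \tag{B.3}
$$

In particular $b_j^2<j$ and $\pi_j^2=O(\sqrt j)$. For $B_j=b_j^2/j$ we obtain
$$
(1-B_j)^2=B_j\,\pi_j^2\pi_{j-1}^2/j,\qquad \pi_j^4/j=2-B_j-B_{j+1}+o(1).
$$
Since $x+a\ge0$ on the support, Cauchy–Schwarz gives $b_j^2\le(\pi_j^2+a)(\pi_{j-1}^2+a)$. Hence $B_j^2\le(1-B_j)^2+o(1)$, and so $B_j\le1/2+o(1)$.

Let $u=\limsup_j\sup_aB_j$ and $l=\liminf_j\inf_aB_j$. Along sequences attaining these limits,
$$
(1-u)^2\ge u(2-2u),\qquad (1-l)^2\le l(2-2l).
$$
Since $l\le u\le1/2$, these inequalities force $u\le1/3\le l$. Consequently
$$
b_j\sim\sqrt{j/3},\qquad \pi_j^2\sim2\sqrt{j/3},\qquad M_k:=\sum_{j=0}^k\pi_j^2\sim4(k/3)^{3/2}. \tag{B.4}
$$

**Step 2: the scaling limit.** Divide $[0,1]$ into consecutive intervals $\Lambda_0,\dots,\Lambda_k$ of lengths $\pi_j^2/M_k$. Embed the polynomials of degree at most $k$ isometrically in $L^2[0,1]$ by $p_j\mapsto|\Lambda_j|^{-1/2}1_{\Lambda_j}$. Let $V_k$ be the image of the operator $q\mapsto-q'/M_k$, extended by zero on the orthogonal complement.

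By (B.2), $V_k$ is the sum of two operators. One has kernel $\sum_{l<j}1_{\Lambda_l}(x)1_{\Lambda_j}(y)$. The other has norm at most $\max_{j\le k}b_j/M_k$, which tends to zero. The kernel differs from $1\{x<y\}$ only on the diagonal squares, whose total area tends to zero. Thus $V_k$ converges in operator norm to the Volterra operator
$$
Vf(x)=\int_x^1f(y)\,dy.
$$

For a bounded operator $W$, put $\mathcal D_W(B)=W^*B+BW$ and
$$
Q_\lambda(W)=\exp(-\lambda\mathcal D_W^2/2)(\mathrm{Id}).
$$
This operator is self-adjoint and depends continuously on $(\lambda,W)$ in norm. By Leibniz's rule, for $p,q$ of degree at most $k$,
$$
L_{t,a}(pq)=\langle p,Q_{tM_k^2}(V_k)\,q\rangle.
$$
The operator $Q_\lambda(V_k)$ is the identity on the orthogonal complement of the embedded polynomials.

**Step 3: positivity of the limit.** Write $Q_\lambda=Q_\lambda(V)$ and $\mathcal D=\mathcal D_V$. The map $e^{x\mathcal D}(B)=e^{xV^*}Be^{xV}$ preserves positive semidefiniteness, and
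$$
Q_{\lambda'}=\mathbb E\,e^{\sqrt{\lambda-\lambda'}\,\zeta\mathcal D}(Q_\lambda)\qquad(\lambda'<\lambda).
$$
Hence $\{\lambda\ge0:Q_\lambda\succeq0\}$ is a closed interval, and it contains a right neighbourhood of zero.

This interval is bounded. Indeed, $Q_\lambda\succeq0$ implies
$$
0\preceq\mathbb E\{\zeta^2e^{\sqrt\lambda\,\zeta\mathcal D}(Q_\lambda)\}=\mathrm{Id}+\lambda\mathcal D^2(\mathrm{Id}).
$$
The operator $\mathcal D^2(\mathrm{Id})$ has kernel $x+y$, which has the negative eigenvalue $1/2-1/\sqrt3$. So $\lambda<13$. We define
$$
\lambda_*=\max\{\lambda:Q_\lambda\succeq0\},\qquad c_*=3(\lambda_*/16)^{1/3}. \tag{B.5}
$$

For $\lambda<\lambda_*$, the operator $Q_\lambda$ is bounded below by a positive multiple of the identity. Since $Q_\lambda-\mathrm{Id}$ is compact, it suffices to exclude a null vector $f\neq0$. For such an $f$, the averaging identity would put $e^{xV}f$ in $\ker Q_{\lambda_*}$ for every real $x$. All $V^jf$ would then lie in this finite-dimensional space. So $V$ would have an eigenvector, which it does not.

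**Lemma 2.** *Fix $0<\eta<c_*$. There are constants $\bar t,\varepsilon_0,C>0$ such that the following hold.*

*(i) Let $0<t\le\bar t$ and $k=\lceil(c_*-\eta)t^{-1/3}\rceil$. For $p,q$ of degree at most $k+1$,*
$$
L_{t,a}(q^2)\ge\varepsilon_0\|q\|^2,\qquad |L_{t,a}(pq)|\le C\|p\|\|q\|.
$$

*(ii) Let $0<t\le1$ and $k=\lceil(c_*+\eta)\min(t,\bar t)^{-1/3}\rceil$. There is a $q$ of degree at most $k$ with $\|q\|=1$ and $L_{t,a}(q^2)\le-\varepsilon_0$.*

*Proof.* By (B.4), as $t\downarrow0$, both $tM_k^2$ and $tM_{k+1}^2$ tend to $\lambda_*(1\mp\eta/c_*)^3$ in the respective cases. Steps 2 and 3 give both claims for $t\le\bar t$, with $\bar t$ small. For $t\in[\bar t,1]$, the degree in (ii) is fixed. The minimum of $L_{t,a}(q^2)$ over $\|q\|=1$ is then negative by Lemma 1, and it is continuous on a compact set of pairs $(t,a)$. ∎

Taking $t=\{(c_*\mp\eta)/k\}^3$ in Lemma 2 proves Theorem 3(a).

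## Appendix C: Upper bounds on power

Let $f$ be the density in (2.2). For a compactly supported probability measure $G$, let $g$ be the density of $\rho\Theta+\zeta$ with $\Theta\sim G$. This is a null mixture.

Suppose that $G$ has mean $m_1$. Subtracting $m_1$ from both $T_a$ and $\Theta$ shifts $f$ and $g$ equally and preserves agreement of moments. We may therefore assume $m_1=0$ when comparing them.

For bounded $t$ and small $|\rho|$, both $f/\phi$ and $g/\phi$ belong to $L^2(\phi)$. For $f$, this holds because it is at most $1/\Phi(a)$ times a normal density of variance $1+\rho^2(1-t)<2$. By (2.4) and Jensen's inequality,
$$
\frac{f-g}{\phi}=\sum_j\frac{\rho^j\{m_j-m_j(G)\}}{j!}He_j,\qquad \frac g\phi\ge e^{-\rho^2m_2(G)/2}. \tag{C.1}
$$
Also $|m_j|\le(C\sqrt j)^j$, directly from the definition.

**Lemma 3.** *Fix $0<\eta<c_*$. Let $t>0$ be sufficiently small and $k=\lceil(c_*-\eta)t^{-1/3}\rceil$. If every study has margin at most $t$, then*
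$$
\beta_n^*-\alpha\le\min\big\{n(3\rho^2/4)^k,\ \sqrt n\,(C\rho^2)^k\big\}. \tag{C.2}
$$

*Proof.* First consider one study with margin exactly $t\le1/4$. By Lemma 2(i), $L=L_{t,a}$ has a Gauss quadrature $G$ with $k+1$ nodes. This is a probability measure with moments $m_0,\dots,m_{2k+1}$. Each node equals $L(xq^2)/L(q^2)$ for its Lagrange polynomial $q$. By Lemma 2(i), (B.1) and (B.4), the nodes are bounded by $C\sqrt k$.

*Total variation.* The variables $T_a$ and $X=\Theta+\sqrt t\,\zeta$ have the same first $2k+1$ moments. For a measurable function $0\le\chi\le1$, put
$$
\varphi(x)=\mathbb E\,\chi(\rho x+\sqrt{1-\rho^2t}\,\zeta).
$$
Then $\int\chi(f-g)=\mathbb E\varphi(T_a)-\mathbb E\varphi(X)$. Differentiating the normal kernel gives
$$
|\varphi^{(2k)}|\le(4\rho^2/3)^k\sqrt{(2k)!}.
$$
Let $\omega$ be the monic multiple of $p_k$. Interpolate $\varphi$ and $\varphi'$ at its zeros by a polynomial of degree at most $2k-1$. The interpolation error is at most $\sup|\varphi^{(2k)}|\,\omega^2/(2k)!$. Moreover,
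$$
\mathbb E\omega(X)^2=\mathbb E\omega(T_a)^2=b_1^2\cdots b_k^2\le k!.
$$
The interpolant has the same mean under both laws. Hence, for large $k$,
$$
\mathrm{TV}(f,g)\le2(4\rho^2/3)^k\binom{2k}{k}^{-1/2}\le2\sqrt{2k+1}\,(2\rho^2/3)^k\le(3\rho^2/4)^k.
$$

*Chi-square.* For $|\rho|$ below a fixed constant, (C.1) and the bound on the nodes give
$$
\int\frac{(f-g)^2}{g}\le C\sum_{j\ge2k+2}\frac{\rho^{2j}\{m_j-m_j(G)\}^2}{j!}\le(C\rho^2)^{2k}.
$$

A study with smaller margin is obtained by adding independent normal noise. Adding the same noise to $g$ gives another null mixture and increases neither distance.

The product of the chosen mixtures is a mixture of laws in $H_0$. Subadditivity of total variation gives the first bound in (C.2). Pinsker's inequality and additivity of the Kullback–Leibler divergence give the second for small $|\rho|$. For the remaining $\rho$, the second bound is trivial after enlarging $C$. ∎

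## Appendix D: The moment matrix test

**Proof of Proposition 1.** Indritz (1961) proved that $|He_j(x)|\le\sqrt{j!}\,e^{x^2/4}$ for all real $x$. Since $(j+l)!\le2^{j+l}j!\,l!$, all entries of $\Psi_k$ lie in $[-1,1]$. For any independent $Y_i$, Hoeffding's inequality therefore gives
$$
P\Big\{\Big\|\sum_{s_i\in I}\{\Psi_k(Y_i,s_i)-\mathbb E\Psi_k(Y_i,s_i)\}\Big\|_{\rm op}>(k+1)\sqrt{n_I}\,x\Big\}\le2(k+1)^2e^{-x^2/2}. \tag{D.1}
$$
Under $H_0$ the expected matrices are positive semidefinite. Summing over cells, orders and depths bounds the level by $\alpha\sum_{k\ge1}\sum_{d\ge0}2^{-k}2^{-d-1}=\alpha$. ∎

The same inequality controls power. Suppose that the average of $\mathbb E\Psi_k$ over a cell $I$ of depth $d$ has an eigenvalue at most $-\delta$. Then the power is at least $\beta$ when
$$
\frac{\delta\sqrt{n_I}}{(k+1)\sqrt{k+d}} \tag{D.2}
$$
exceeds a suitable constant, and it tends to one when (D.2) diverges.

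For $p(x)=\sum c_jx^j$, write $\psi_p=\sum c_j\psi_j$. If $\tilde q(x)=\sum_{j\le k}v_jx^j/w_j$, then $\mathbf v^\top\Psi_k\mathbf v=\psi_{\tilde q^2}$.

**Lemma 4.** *Suppose that $Y$ follows (2.2) with margin $t\in(0,1]$. Then*
$$
\mathbb E\psi_p(Y,s)=C_0\,L_{t',a'}\{p(y'+b'\,\cdot)\},\qquad t'=t\{1+\rho^2(1-t)/2\}\in[t,1].
$$
*Here $C_0\ge c$, the numbers $a'$ and $y'$ are bounded, and $|b'|\asymp|\rho|$. As $\rho\to0$,*
$$
a'=a+O(\rho),\qquad y'=\mu+O(\rho^2),\qquad b'=\rho s\{1+O(\rho^2)\}.
$$

*Proof.* We have $\psi_p(y,s)=e^{-y^2/(2s^2)}\,\mathbb E\,p(2y+\mathrm i\sqrt2s\zeta)$. Reweight the joint law of $(T_a,Y)$ by $e^{-Y^2/(2s^2)}$. The normalizing constant $C_0$ is bounded below, because $\mathbb EY^2$ is bounded. Put
$$
\kappa=\frac1{2-\rho^2t},\qquad \sigma^2=\frac1{1+\kappa\rho^2},\qquad x_0=-\frac{\sigma^2\kappa\rho\mu}{s}.
$$
Completing the square shows that the truncated variable now has the law of $x_0+\sigma T_{a'}$, with $a'=(a+x_0)/\sigma$. Given its value $x$, the estimate $Y$ is normal with mean $\kappa(\mu+\rho sx)$ and variance $\kappa s^2(1-\rho^2t)$.

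Thus $2Y$ is $y'+b'T_{a'}$ plus independent normal noise, where $y'=2\kappa(\mu+\rho sx_0)$ and $b'=2\kappa\sigma\rho s$. The imaginary term subtracts $2s^2$ from the noise variance and leaves
$$
4\kappa s^2(1-\rho^2t)-2s^2=-2\kappa\rho^2s^2t=-b'^2t'.
$$
This proves the identity. The remaining claims follow from these formulas. ∎

**Lemma 5.** *Fix $0<\eta<c_*$. For $t\in(0,1]$ and $k$ as in Lemma 2(ii),*
$$
\lambda_{\min}\{\mathbb E\Psi_k(Y,s)\}\le-(c\rho^2)^k.
$$

*Proof.* Apply Lemma 2(ii) at $(t',a')$. Since $t'\ge t$, the resulting $q$ has degree at most $k$. Put $\tilde q(x)=q\{(x-y')/b'\}$. Lemma 4 gives $\mathbb E\psi_{\tilde q^2}\le-c$, so it remains to bound the coefficient vector $\mathbf v$.

By (B.1) and (B.4), for $j\le k$ the zeros of $p_j$ are bounded by $C\sqrt k$. Its leading coefficient has modulus $(b_1\cdots b_j)^{-1}\le C^j/\sqrt{j!}$. Since $k^j/j!\le e^k$ and $\|q\|=1$, it follows that $|\tilde q|\le(C/|\rho|)^k$ on the complex circle of radius $\sqrt k$. Cauchy's estimate and $w_j\le C^kk^{j/2}$ now give $|\mathbf v|\le(C/|\rho|)^k$. ∎

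**Proof of Theorem 3(b) and (c).** Let $k_\pm=\lceil(c_*\pm\eta)t^{-1/3}\rceil$. Lemma 3 gives
$$
N\ge c\,\{4/(3\rho^2)\}^{k_-}\qquad\text{and}\qquad N\ge c\,(C\rho^2)^{-2k_-}.
$$
By Lemma 5 and (D.2) with $d=0$, the moment matrix test has power at least $\beta$ once $n\ge(C/\rho^2)^{2k_+}$.

The first lower bound and this upper bound prove (b). The second lower bound and the upper bound prove (c), on letting $\eta\downarrow0$ after taking the limit. ∎

**Proof of Theorem 4.** Take $\eta=c_*/2$. The margin increases with $s$. For (a), apply Lemma 3 with $t=K_1(\log n)^{-3}$. If $K_1$ is small enough, then $n(3/4)^k\to0$.

For (b), apply Lemma 5 at $s_+$. If $K_2$ is large enough, then $k=O(\log n)$ and the smallest eigenvalue is at most $-cn^{-1/10}$.

We next show that this eigenvalue changes little near $s_+$. The functions $h_j(x)=e^{-x^2/4}He_j(x)/\sqrt{j!}$ satisfy
$$
|h_j|\le1,\qquad 2h_j'=\sqrt j\,h_{j-1}-\sqrt{j+1}\,h_{j+1}.
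$$
Each entry of $\Psi_k$ is a constant of modulus at most one times $(s/s_+)^jh_j(\sqrt2Y/s)$, for some $j\le2k$. The law of
$$
Y/s=\mu/s+\rho T_{a(s)}+(\tau^2/s^2+1-\rho^2)^{1/2}\zeta
$$
is Lipschitz in $s$ in the Wasserstein-1 distance. Here we use $\tau<s_+$, together with the facts that $T_a$ is stochastically monotone in $a$ and has a smooth mean. Hence $\mathbb E\Psi_k$ is $Ck^2$-Lipschitz in $s$ in operator norm.

Take the rightmost cell $I$ at a depth where its length is of order $n^{-1/5}$. The average expected matrix on $I$ still has an eigenvalue at most $-cn^{-1/10}$. Since $n_I\ge cn^{4/5}$ and $d=O(\log n)$, the quantity (D.2) diverges uniformly. ∎

## Appendix E: Proof of Theorem 2

For each $s$, let $L=L_{t(s),a(s)}$. Since $\Gamma_{k-1}$ is positive definite, $L$ has monic orthogonal polynomials $\omega_0,\dots,\omega_k$. Their coefficients are continuous in $s$, and $L(\omega_k^2)=D_k/D_{k-1}$.

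**Step 1: the upper bound for $\ell<\infty$.** Put
$$
d_j=\frac{L(x\omega_j^2)}{L(\omega_j^2)}\quad(0\le j<k),\qquad e_j=\frac{L(\omega_j^2)}{L(\omega_{j-1}^2)}\quad(1\le j\le k).
$$
Form the symmetric tridiagonal matrix with diagonal $d_0,\dots,d_{k-1},0$ and off-diagonal $\sqrt{e_1},\dots,\sqrt{e_{k-1}},\sqrt{\max(e_k,0)}$. Let $G_s$ be its spectral measure at the first coordinate vector.

These measures have uniformly bounded support. By the three-term recurrence, $G_s$ has moments $m_0,\dots,m_{2k-1}$, and $\int\omega_k^2\,dG_s=\max\{L(\omega_k^2),0\}$. Thus
$$
m_{2k}(G_s)-m_{2k}=\Delta(s).
$$

Let $f_i$ and $g_i$ be the corresponding densities for study $i$, centred as in Appendix C, and put $W_i=f_i/g_i-1$. By (C.1), the ratio $\phi/g_i$ is uniformly bounded, and it tends to one pointwise, uniformly in $i$. The expansion in (C.1) then gives
$$
\max_i\Big\|\rho^{-2k}W_i\sqrt{g_i}+\frac{\Delta(s_i)}{(2k)!}He_{2k}\sqrt\phi\Big\|_{L^2(dx)}\longrightarrow0.
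$$
Under $\prod g_i$, the $W_i$ are independent and centred, and $\sum\mathbb EW_i^2\to\ell J$. The display also gives Lindeberg's condition, since $\{|W_i|>\varepsilon\}$ has standard normal probability $O(\rho^{4k})$.

Consequently, the log-likelihood ratio $\sum\log(1+W_i)$ converges in law to $N(-\ell J/2,\ell J)$. The Neyman–Pearson lemma and Le Cam's third lemma give
$$
\limsup\beta_n^*\le\Phi(\sqrt{\ell J}-z_\alpha).
$$
This settles the case $\ell=0$.

**Step 2: attainment for $0<\ell<\infty$.** Let $q_i(x)=\rho^k\omega_k(x/\rho)$, with $\omega_k$ evaluated at $s_i$. This is a monic polynomial whose zeros are $O(\rho)$. Let $\mathcal H$ be the linear map $x^j\mapsto He_j$, and write $\Delta_i=\Delta(s_i)$. Define
$$
U_i=\Delta_i\,(\mathcal Hq_i^2)\{(Y_i-\mu)/s_i\},\qquad v_n=(2k)!\sum_i\Delta_i^2\asymp n.
$$
Fix $\alpha'<\min(\alpha,1)$ with $\alpha'>0$, and reject when $\sum U_i<-z_{\alpha'}\sqrt{v_n}$.

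Under the alternative, (2.4) gives $\mathbb EU_i=-\rho^{2k}\Delta_i^2$. The moments of $(Y_i-\mu)/s_i$ converge uniformly to those of $\zeta$. So $\sum\operatorname{var}U_i\sim v_n$, and Lyapunov's theorem gives limiting power $\Phi(\sqrt{\ell J}-z_{\alpha'})$.

To check the level, take any sequence of null vectors and put $x_i=(\theta_i-\mu)/s_i$. The Hermite expansion gives $\mathbb EU_i=\Delta_iq_i(x_i)^2\ge0$ and
$$
\operatorname{var}U_i=\Delta_i^2\sum_{j=1}^{2k}\frac{\{(q_i^2)^{(j)}(x_i)\}^2}{j!}=\Delta_i^2\big\{(2k)!+O(\rho^2+x_i^2+x_i^{4k-2})\big\}.
$$
Let $A_n=\sum\mathbb EU_i$ and $A_n'=A_n+\sqrt n$. Since $x^{2k}\le C\{q_i(x)^2+\rho^{2k}\}$ and $n\rho^{2k}=O(\sqrt n)$, we have $\sum\Delta_ix_i^{2k}\le CA_n'$. The $\Delta_i$ are bounded, so Hölder's inequality gives
$$
\sum\Delta_i^2x_i^2\le Cn^{1-1/k}(A_n')^{1/k},\qquad \sum\Delta_i^2x_i^{4k-2}\le C(A_n')^{2-1/k}.
$$
Using $n\le(A_n')^2$, we obtain
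$$
\sum_i\big|\operatorname{var}U_i-(2k)!\,\Delta_i^2\big|\le C\{n\rho^2+(A_n')^{2-1/k}\}.
$$

After passing to a subsequence, one of two cases holds.

- If $A_n/\sqrt n\to\infty$, the variance of $\sum U_i$ is $o(A_n^2)$. Chebyshev's inequality shows that the rejection probability tends to zero.
- If $A_n=O(\sqrt n)$, the variance is $v_n+o(n)$, and the largest individual variance is $o(n)$. Norms on polynomials of bounded degree in a normal variable are equivalent, so $\mathbb E|U_i-\mathbb EU_i|^3\le C(\operatorname{var}U_i)^{3/2}$. Lyapunov's theorem and $A_n\ge0$ bound the limiting rejection probability by $\alpha'$.

The test therefore has level $\alpha$ for all large $n$. Letting $\alpha'\uparrow\alpha$ proves attainment.

**Step 3: the case $\ell=\infty$.** Choose $s_0$ in the support of $S$ with $\Delta(s_0)>0$. Put $\tilde q(x)=\omega_k\{(x-\mu)/(\rho s_0)\}$, with $\omega_k$ evaluated at $s_0$. Its coefficient vector satisfies $|\mathbf v|\le C|\rho|^{-k}$.

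By Lemma 4 and continuity, $\mathbb E\psi_{\tilde q^2}(Y,s)\le-c$ for all $s$ in a fixed neighbourhood of $s_0$ and all small $|\rho|$. At a sufficiently large fixed depth, some cell inside this neighbourhood contains at least $cn$ studies, for every large $n$. On that cell we may take $\delta=c\rho^{2k}$ in (D.2), which then diverges. The power of the moment matrix test tends to one, and hence so does $\beta_n^*$. ∎

## References

Andrews, I. and M. Kasy (2019). Identification of and correction for publication bias. *American Economic Review* 109, 2766–2794.

Böttcher, A. and P. Dörfler (2009). On the best constants in inequalities of the Markov and Wirtinger types for polynomials on the half-line. *Linear Algebra and its Applications* 430, 1057–1069.

Copas, J. and J. Q. Shi (2000). Meta-analysis, funnel plots and sensitivity analysis. *Biostatistics* 1, 247–262.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics* 16, 1390–1420.

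Duan, R., J. Piao, A. Marks-Anglin, J. Tong, L. Lin, H. Chu, J. Ning, and Y. Chen (2020). Testing for publication bias in meta-analysis under Copas selection model. arXiv:2007.00836.

Egger, M., G. Davey Smith, M. Schneider, and C. Minder (1997). Bias in meta-analysis detected by a simple, graphical test. *BMJ* 315, 629–634.

Elliott, G., N. Kudrin, and K. Wüthrich (2022). Detecting $p$-hacking. *Econometrica* 90, 887–906.

Faridani, S. (2026). When is $p$-hacking detectable? arXiv:2506.20035, version of November 2026.

Freud, G. (1976). On the coefficients in the recursion formulae of orthogonal polynomials. *Proceedings of the Royal Irish Academy, Section A* 76, 1–6.

Indritz, J. (1961). An inequality for Hermite polynomials. *Proceedings of the American Mathematical Society* 12, 981–983.

Kim, T. and B. Sen (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

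Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Annals of Statistics* 17, 722–740.

Rotnitzky, A., D. R. Cox, M. Bottai, and J. Robins (2000). Likelihood-based inference with singular information matrix. *Bernoulli* 6, 243–284.

Song, Z. (2026). Minimax slope estimation and support recovery under weak Gaussian selection. arXiv:2610.24749.

Sterne, J. A. C., A. J. Sutton, J. P. A. Ioannidis, et al. (2011). Recommendations for examining and interpreting funnel plot asymmetry in meta-analyses of randomised controlled trials. *BMJ* 343, d4002.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 1981–2007.
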